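\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\title{Recovering the distribution of the true Pearson residuals in continuous generalized linear models with bounded means and many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the number $p$ of regression parameters is proportional to the sample size $n$, fitted residuals need not approach the true ones. We show that the joint empirical distribution of the true means and the true Pearson residuals can still be estimated consistently in continuous generalized linear models, for every model matrix, if $\limsup p/n<1$. The exponential family and the continuous one-to-one link are both unknown. We assume that the means stay in a compact part of the mean space, with a known bound on the range of the natural parameter and on an exponential moment. The condition on $p/n$ is necessary for this class of models. The result extends to Poisson-type responses and fails for binomial ones. It also gives a consistent test of a postulated normal, gamma or inverse Gaussian model. We obtain no rate of convergence.
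\end{abstract}

\section{Introduction}

A residual plot stands in for a plot of the true errors, which cannot be observed. With few parameters and a correct mean function the two plots are close, and their difference can be corrected by an expansion. With a number of parameters comparable to the sample size, the means cannot in general be estimated consistently. It is then unclear whether the data determine the distribution of the errors at all, because variation among the errors might be traded for variation among the means. Since residuals are inspected when the model is in doubt, we study this question without taking the response distribution or the link as known.

For a probability law $F$ on $\R$, write
\begin{equation}\label{fam}
F_\theta(dy)=\exp\{\theta y-b(\theta)\}F(dy),\qquad b(\theta)=\log\int e^{\theta y}F(dy),
\end{equation}
and $F_\theta u=\int u\,dF_\theta$. In a generalized linear model (GLM), $Y_1,\ldots,Y_n$ are independent with laws $F_{\theta_i}$ and means $\mu_i=b'(\theta_i)$. The precision parameter is absorbed in $F$, so leaving $F$ unknown leaves the variance function and the dispersion unknown. We call $F$ \emph{determining} if no nonzero complex measure $\sigma$ of compact support has a Laplace transform $\int e^{\theta z}\sigma(d\theta)$ that vanishes on the support of $F$. Every continuous law is determining, by the identity theorem. So is every law with support $\{0,1,2,\ldots\}$, by the Weierstrass theorem. Our assumptions are as follows.
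\begin{itemize}
\item[(A1)] The law $F$ is determining.
\item[(A2)] The $\theta_i$ lie in a compact interval $K$ of length at most $L$, and $\int e^{|y|/L}F_\theta(dy)\le L$ for $\theta\in K$. Here $L\ge2$ is a known constant.
\item[(A3)] For a continuous one-to-one function $\ell:K\to\R$, the vector $\ell(\theta)=(\ell(\theta_i))_{i\le n}$ equals $X\beta$, where $X$ is a known $n\times p$ matrix of rank $p<n$.
\end{itemize}
The objects $F$, $K$ and $\ell$ are unknown and do not depend on $n$. The usual link $g$ is given by $\ell=g\circ b'$. Condition (A2) holds for some $L$ whenever the means stay in a compact subset of the open mean space.

Fix a positive continuous working variance function $V$ on $\R$. It need not be correct. The true Pearson residuals and the \emph{true residual plot} are
\[
\varepsilon_i=\frac{Y_i-\mu_i}{V(\mu_i)^{1/2}},\qquad \Gamma_n=\frac1n\sum_{i=1}^n\delta_{(\mu_i,\varepsilon_i)}.
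\]

The relation between fitted and true residuals was studied for fixed $p$ by Cox and Snell (1968) and Loynes (1969). Cordeiro (2004) adjusted two moments of Pearson residuals. Cordeiro and Simas (2008) corrected their whole marginal law to order $n^{-1}$ in correctly specified continuous GLMs, and proposed the corrected residuals for model checking. For linear models of growing dimension, Mammen (1996) and Chen and Lockhart (2001) analysed the residual empirical process with $p/n\to0$. Bickel and Freedman (1983) showed that residuals can have the wrong limiting distribution when $p/n$ has a positive limit. El Karoui and Purdom (2016) proposed a remedy by deconvolution that relies on the distribution of the design.

GLMs with unknown $F$ were treated by Rathouz and Gao (2009) and Huang (2014), with fixed $p$ and a known link. The high-dimensional tests of Jankov\'a et al.\ (2020) and Tan, Tang and Zhu (2026) assume sparsity, and the test of Barber and Janson (2022) relies on a consistent estimate of the parameter. We know of no earlier result that recovers an unknown family under an unknown link with $p$ proportional to $n$ and $X$ arbitrary. This setting includes the incidental parameter designs of Neyman and Scott (1948), as well as designs without any replication.

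Our main result is that, under (A1)--(A3), a single estimator of $\Gamma_n$ can be consistent for all families, links and model matrices \emph{if and only if} $\limsup p/n<1$. The estimator also recovers the family (\ref{fam}). It estimates neither $\beta$ nor the link.

The closest method is that of Gassiat, Le Corff and Leh\'ericy (2022), which descends from Kotlarski (1967). They observe independent copies of a vector of fixed dimension, made of a signal with dependent components and additive noise with independent components. They identify both laws through the zeros of Laplace transforms and Hadamard's theorem, and we take this idea from them. Here there is only one vector, of dimension $n$, and the noise is not additive. We introduce statistics that detect a missing zero with bounds free of $n$ and $X$. We then choose, among all fits compatible with these statistics, one with the fewest zeros in a weighted sense. This choice removes the need to specify a class of links.

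Section 2 introduces the statistics and Section 3 proves consistency. In Section 4 we test the classical continuous models, treat additive and multiplicative errors, and show that binomial responses behave differently. Section 5 concerns the necessity of the conditions, and Section 6 concludes. Two technical lemmas are proved in the Appendix.

\section{Moments of leave-one-out statistics}

Let $H=(h_{ij})=X(X^TX)^{-1}X^T$, and let $H^\circ$ be $H$ with its diagonal replaced by zeros. We have $\sum_jh_{ij}^2=h_{ii}\le1$ and $\sum_ih_{ii}=p$. The operator norm of $H^\circ$ is at most one, since both $H$ and its diagonal part lie between $0$ and $I$. For any $\theta\in K^n$,
\begin{equation}\label{loo}
\sum_{j\ne i}h_{ij}\ell(\theta_j)=(1-h_{ii})\ell(\theta_i)-e_i,\qquad e=(I-H)\ell(\theta),
\end{equation}
and $e=0$ under (A3). Hence $\theta_i$ is a function of the other parameters when $h_{ii}<1$. Kline, Saggio and S{\o}lvsten (2020) used this fact to estimate quadratic forms in linear models. We need nonlinear functions of $\theta_i$.

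Write $\iota=\sqrt{-1}$, and let $C_0$ denote continuous functions vanishing at infinity. A \emph{triple} $(f,a,c)$ consists of a real function $a\in C_0(\R)$ and complex functions $f\in C_0([0,1]\times\R)$ and $c\in C_0([-1,1]\times\R)$. It defines
\begin{equation}\label{stat}
Z_i=\prod_{j\ne i}\{1+\iota h_{ij}a(Y_j)+h_{ij}^2c(h_{ij},Y_j)\},\qquad
T=\frac1n\sum_{i=1}^nf(h_{ii},Y_i)Z_i.
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{conc}
Let $Y_1,\ldots,Y_n$ be independent with arbitrary laws, and let $|f|,|a|,|c|\le B$. There is a constant $C$, depending only on $B$, with the following properties.
\begin{itemize}
\item[(i)] $|Z_i|\le C$ for all $i$.
\item[(ii)] $\Pr(|T-ET|\ge t)\le4\exp(-nt^2/C^2)$ for all $t>0$.
\item[(iii)] Change the laws and the triple, keeping the bound $B$, so that each of $Ef(h_{ii},Y_i)$, $Ea(Y_j)$ and $Ec(h_{ij},Y_j)$ moves by at most $\xi$. Then $ET$ moves by at most $C\xi$.
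\end{itemize}
\end{lemma}

Now let $F$ be determining, and let $K$ be a compact interval interior to the domain of $b$. For a complex measure $\sigma$ on $K$ put
\begin{equation}\label{Lam}
\Lambda_\sigma(z)=\int\exp\{\theta z-b(\theta)\}\,\sigma(d\theta).
\end{equation}
The mixture $\int F_\theta\,\sigma(d\theta)$ is the measure $\Lambda_\sigma F$, which is zero only if $\sigma=0$. By the Hahn--Banach theorem,
\begin{equation}\label{dense}
\{\theta\mapsto F_\theta u:\ u\in C_0(\R)\}\ \hbox{is dense in } C(K),
\end{equation}
and real functions can be approximated with real $u$. Taking finite sums of products, we can also approximate any continuous function of $(s,\theta)\in[-1,1]\times K$ uniformly by $F_\theta c(s,\cdot)$ with $c\in C_0$.

\begin{lemma}\label{pred}
Assume (\ref{dense}). For every real $m\in C(K)$ and $\xi>0$ there are $a$ and $c$ such that
\[
\frac1n\sum_{i=1}^n\Big|EZ_i-\exp\Big\{\iota\sum_{j\ne i}h_{ij}m(\theta_j)\Big\}\Big|\le\xi
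\]
for all $n$, $X$ and $\theta\in K^n$, where $Y_j$ has law $F_{\theta_j}$.
\end{lemma}

\begin{proof}
Choose $a$ so that $m_1(\theta)=F_\theta a$ is within $\xi/2$ of $m$. The function
\[
s^{-2}\{e^{\iota sm_1(\theta)}-1-\iota sm_1(\theta)\}
\]
extends continuously to $[-1,1]\times K$. Choose $c$ so that $F_\theta c(s,\cdot)$ is within $\xi_1=\log(1+\xi/2)$ of it. The expectation of the $j$th factor of $Z_i$ is then within $\xi_1h_{ij}^2$ of $\exp\{\iota h_{ij}m_1(\theta_j)\}$, a number of modulus one. By independence, $EZ_i$ is within $e^{\xi_1}-1=\xi/2$ of $\exp\{\iota\sum_{j\ne i}h_{ij}m_1(\theta_j)\}$. Replacing $m_1$ by $m$ costs on average at most $n^{-1/2}\|H^\circ\{m_1(\theta)-m(\theta)\}\|\le\xi/2$.
\end{proof}

\section{The distribution of the true Pearson residuals}

\subsection{The estimator}

A \emph{configuration} $Q=(G,\vartheta_1,\ldots,\vartheta_n)$ assigns the laws $G_{\vartheta_i}$ to independent observations. No regression structure is imposed on it. Let ${\cal C}_n$ be the set of configurations with $|\vartheta_i-\vartheta_j|\le L$ and $\int e^{|y|/L}G_{\vartheta_i}(dy)\le L$ for all $i,j$. The true configuration $P$ belongs to ${\cal C}_n$. Let $\Gamma(Q)$ be the expectation of the true residual plot under $Q$.

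With $\tilde b$ the cumulant function of $G$, define
\begin{equation}\label{J}
\Lambda_Q(z)=\frac1n\sum_{i=1}^n\exp\{\vartheta_iz-\tilde b(\vartheta_i)\},\qquad
J(Q)=\sum_{\zeta:\,\Lambda_Q(\zeta)=0}e^{-|\zeta|}.
\end{equation}
The sum runs over the complex zeros, counted with multiplicity. It converges by Jensen's formula (see the Appendix). A \emph{change of base} replaces $G$ by $G_\gamma$ and $\vartheta_i$ by $\vartheta_i-\gamma$. It alters neither the law of the data nor $J$.

Fix once and for all a sequence of triples that is dense in the uniform norm. Let $T_1,T_2,\ldots$ be their statistics and $C_1,C_2,\ldots$ their constants in Lemma \ref{conc}. We say that $Q$ \emph{matches} the data if
\[
|T_k-E_QT_k|<t_{nk}=C_k\{(k+\sqrt n)/n\}^{1/2},\qquad k=1,\ldots,n.
\]
By Lemma \ref{conc}(ii),
\begin{equation}\label{match}
\Pr(\hbox{the true configuration does not match})\le4\sum_{k\ge1}e^{-k-\sqrt n}\le3e^{-\sqrt n}.
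\end{equation}
Let $\hat Q$ be a matching member of ${\cal C}_n$ whose value of $J$ is within $1/n$ of the infimum over such members. If there is none, let $\hat Q$ be any fixed member of ${\cal C}_n$. Our estimator is $\hat\Gamma_n=\Gamma(\hat Q)$.

The choice can be made measurable. List countably many members of ${\cal C}_n$ whose vectors $(E_QT_1,\ldots,E_QT_n,J(Q))$ are dense among all such vectors. Matching is an open condition, so the infimum over the list is the same, and we take the first suitable entry.

Let $d$ be the bounded Lipschitz distance, that is, the largest difference between the integrals of a $1$-Lipschitz function bounded by one.

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $\kappa<1$ and $\delta>0$. There is $n_0$, depending on $F,K,\ell,L,V,\kappa$ and $\delta$ but not on $X$ or $\beta$, such that the following hold with probability at least $1-4e^{-\sqrt n}$ whenever $n\ge n_0$ and $p\le\kappa n$:
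\begin{itemize}
\item[(a)] $d(\hat\Gamma_n,\Gamma_n)\le\delta$;
\item[(b)] each of the $n$ laws in $\hat Q$ is within $\delta$ of some member of the true family (\ref{fam}), simultaneously in the distance $d$, in mean and in variance.
\end{itemize}
\end{theorem}

Part (b) says that the fitted variances follow the true variance function, including the dispersion. Part (a) yields corrected residuals. Rank any fitted residuals, and replace the one of rank $r$ by the quantile of order $r/(n+1)$ of the second marginal of $\hat\Gamma_n$. The L\'evy distance between the empirical laws of these numbers and of the $\varepsilon_i$ tends to zero in probability. This holds even if the fitted residuals came from the wrong family and the wrong link.

\subsection{Limits of configurations}

All limits below may be taken along a subsequence of sample sizes, with a model matrix given for each size. We say that configurations $P_n=(F^n,\theta^n)$ \emph{converge to} $(F,K,\nu)$ if the following hold.
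\begin{itemize}
\item $K$ is a compact interval, interior to the domain of $b$, and it contains all $\theta_i^n$ for large $n$.
\item The empirical law of the $\theta_i^n$ converges weakly to $\nu$.
\item Uniformly in $\theta\in K$, the cumulant functions converge to $b$, and $F^n_\theta u\to F_\theta u$ for every continuous $u$ of polynomial growth.
\end{itemize}
Then $\Gamma(P_n)$ converges weakly to the law $\Gamma(F,\nu)$ of $(\mu,(Y-\mu)/V(\mu)^{1/2})$, where $\theta\sim\nu$, $\mu=b'(\theta)$ and $Y\sim F_\theta$. The next lemma is also proved in the Appendix.

\begin{lemma}\label{comp}
(i) Every sequence $Q_n\in{\cal C}_n$ has a subsequence that converges after changes of base.
(ii) If $P_n$ converges to $(F,K,\nu)$, then $J(P_n)$ converges to the finite sum $\sum e^{-|\zeta|}$ over the zeros of $\Lambda_\nu$.
\end{lemma}

In the rest of this subsection $P_n\to(F,K,\nu)$ and $Q_n\to(G,\tilde K,\tilde\nu)$. We write $\tilde\Lambda_{\tilde\sigma}$ for (\ref{Lam}) formed with $G$, and abbreviate $\Lambda=\Lambda_\nu$ and $\tilde\Lambda=\tilde\Lambda_{\tilde\nu}$. These two functions are entire, of exponential type, and positive on $\R$.

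\begin{proposition}\label{key}
Suppose that
\begin{equation}\label{same}
E_{P_n}T_k-E_{Q_n}T_k\to0\quad\hbox{for every }k.
\end{equation}
Then $\Lambda F=\tilde\Lambda G$. Suppose in addition that $F$ is determining, that $p\le\kappa n$ with $\kappa<1$, and that
\begin{equation}\label{approx}
n^{-1}\|(I-H)\ell(\theta^n)\|^2\to0
\end{equation}
for a continuous one-to-one $\ell$ on $K$. Then every zero of $\Lambda$ is a zero of $\tilde\Lambda$ of at least the same multiplicity.
\end{proposition}

\begin{proof}
Let $E_F$ and $E_G$ denote expectations under $P_n$ and $Q_n$ with their base laws replaced by $F$ and $G$. The sections $f(h,\cdot)$ and $c(s,\cdot)$ of a triple form compact subsets of $C_0(\R)$, so their expectations converge uniformly. Lemma \ref{conc}(iii) and the density of the chosen triples therefore give
\begin{equation}\label{all}
E_FT-E_GT\to0\quad\hbox{for every triple.}
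\end{equation}
Taking $a=c=0$ and $f$ a function of $y$ alone, we obtain $\Lambda F=\tilde\Lambda G$.

Suppose that the second conclusion fails. Then the meromorphic function $r=\Lambda/\tilde\Lambda$ has a zero $\zeta$. Put $w(\theta)=\exp\{\theta\zeta-b(\theta)\}$, which vanishes nowhere on $K$. We shall contradict (\ref{all}).

\emph{Step 1. For every $\xi>0$ there is a complex $u\in C_0(\R)$ with}
\begin{equation}\label{u}
\sup_{\theta\in K}|F_\theta u-w(\theta)|\le\xi,\qquad\sup_{\vartheta\in\tilde K}|G_\vartheta u|\le\xi.
\end{equation}
A continuous linear functional on $C(K)\times C(\tilde K)$ that annihilates all pairs $(F_\theta u,G_\vartheta u)$ is given by measures $(\sigma,-\tilde\sigma)$ with $\Lambda_\sigma F=\tilde\Lambda_{\tilde\sigma}G$. Since $G=rF$, the function
\begin{equation}\label{cross}
\Lambda_\sigma\tilde\Lambda-\tilde\Lambda_{\tilde\sigma}\Lambda
\end{equation}
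vanishes on the support of $F$. It is the Laplace transform of a difference of convolutions of compactly supported measures, so it vanishes identically. Thus $\Lambda_\sigma=r\tilde\Lambda_{\tilde\sigma}$, and $\int w\,d\sigma=\Lambda_\sigma(\zeta)=0$. Every such functional annihilates $(w,0)$, and the Hahn--Banach theorem gives (\ref{u}).

\emph{Step 2. Estimation of $1/w(\theta_i)$ without $Y_i$.} Let $\lambda=(1-\kappa)/2$ and $\chi(h)=\max(1-\lambda-h,0)$. Then
\[
\frac1n\sum_i\chi(h_{ii})\ge1-\lambda-p/n\ge\lambda.
\]
Consider the functions $q(h)\exp\{\iota t(1-h)\ell(\theta)\}$ on $[0,1-\lambda]\times K$, with $q$ a complex polynomial and $t$ real. Their span is an algebra that contains the constants and is closed under conjugation. It separates points, because $\ell$ is one-to-one and $1-h>0$. By the Stone--Weierstrass theorem there is a finite sum
\[
S(h,\theta)=\sum_lq_l(h)\exp\{\iota t_l(1-h)\ell(\theta)\}
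\]
with $|wS-1|\le1/2$ on this set. Dropping the superscript of $\theta^n$, we get
\[
{\rm Re}\ \frac1n\sum_i\chi(h_{ii})w(\theta_i)S(h_{ii},\theta_i)\ge\lambda/2.
\]
Apply Lemma \ref{pred} to each $m=t_l\ell$, and call the resulting products $Z_i^{(l)}$. Put $W_i=\chi(h_{ii})\sum_lq_l(h_{ii})Z_i^{(l)}$. If the error in that lemma is small enough, (\ref{loo}) and (\ref{approx}) imply
\begin{equation}\label{W}
\liminf\ {\rm Re}\ \frac1n\sum_iw(\theta_i)E_FW_i\ge\lambda/4.
\end{equation}
The variable $W_i$ does not involve $Y_i$. By Lemma \ref{conc}(i), $|W_i|\le B$ for a constant $B$ that does not depend on $n$.

\emph{Step 3. The separating statistic.} With $B$ now fixed, choose $u$ in (\ref{u}) with $\xi=\lambda/(16B)$. The statistic $U=n^{-1}\sum_iu(Y_i)W_i$ is a finite sum of statistics (\ref{stat}), whose triples do not depend on $n$. By independence, (\ref{u}) and (\ref{W}),
\[
\liminf\ {\rm Re}\,E_FU\ge3\lambda/16,\qquad|E_GU|\le\lambda/16.
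\]
This contradicts (\ref{all}).
\end{proof}

\begin{lemma}\label{rigid}
Suppose that $\Lambda F=\tilde\Lambda G$, and that $\Lambda$ and $\tilde\Lambda$ have the same zeros with the same multiplicities. Then $G=F_\gamma$ for a real $\gamma$, and $\Gamma(G,\tilde\nu)=\Gamma(F,\nu)$.
\end{lemma}

\begin{proof}
Both functions have order at most one, so Hadamard's factorization theorem gives $\Lambda(z)=e^{\alpha+\gamma z}\tilde\Lambda(z)$. Positivity on $\R$ allows us to take $\alpha$ and $\gamma$ real. Hence $G(dy)=e^{\alpha+\gamma y}F(dy)$, which means that $G=F_\gamma$ and $\alpha=-b(\gamma)$. It follows that $G_\vartheta=F_{\gamma+\vartheta}$ and
\[
\Lambda(z)=\int\exp\{(\gamma+\vartheta)z-b(\gamma+\vartheta)\}\,\tilde\nu(d\vartheta).
\]
By uniqueness of Laplace transforms, $\nu$ is the translate of $\tilde\nu$ by $\gamma$. The two residual plots therefore coincide.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

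If the true configuration $P$ matches, then $Q=\hat Q$ satisfies
\begin{equation}\label{det}
|E_QT_k-E_PT_k|\le2t_{nk}\quad(k\le n),\qquad J(Q)\le J(P)+1/n.
\end{equation}
We claim that for all large $n$, whatever $X$ and $\beta$, every $Q\in{\cal C}_n$ satisfying (\ref{det}) has $d(\Gamma(Q),\Gamma(P))\le\delta/2$ and property (b).

Otherwise there is a sequence of counterexamples $(X_n,P_n,Q_n)$. By Lemma \ref{comp}(i) we may assume that $P_n\to(F,K,\nu)$ and $Q_n\to(G,\tilde K,\tilde\nu)$. Since $t_{nk}\to0$ for each $k$, Proposition \ref{key} applies, and the zeros of $\tilde\Lambda$ include those of $\Lambda$. By (\ref{det}) and Lemma \ref{comp}(ii), the sum of $e^{-|\zeta|}$ over the zeros of $\tilde\Lambda$ is no larger than the sum for $\Lambda$. All terms are positive, so the zeros and their multiplicities agree.

Lemma \ref{rigid} shows that $\Gamma(Q_n)$ and $\Gamma(P_n)$ have the same limit. It also shows that $G^n_\vartheta\to F_{\gamma+\vartheta}$, weakly and in the first two moments, uniformly on $\tilde K$. This contradiction proves the claim.

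Finally, $\Gamma_n$ is the empirical law of independent points, and its expectation $\Gamma(P)$ ranges over a tight family. On a compact set, the test functions defining $d$ admit finite uniform nets. Apply Hoeffding's inequality to such a net and to the indicator of a sufficiently large compact set. This gives $\Pr\{d(\Gamma_n,\Gamma(P))>\delta/2\}\le e^{-\sqrt n}$ for large $n$, uniformly in $X$ and $\beta$. Together with (\ref{match}), this proves the theorem. \qed

\section{Some special models}

\subsection{Normal, gamma and inverse Gaussian models}

Consider a null hypothesis that specifies one of these three families, with unknown precision $\phi$ in a compact subinterval of $(0,\infty)$. Alternatively, it may specify one fixed determining family, such as the Poisson. It also states that $g(\mu)=X\beta$, with all means in a compact interval $M$ of the open mean space. The link $g$ is given, and is continuous and one-to-one on a neighbourhood of $M$. We reject when no null configuration matches the data.

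\begin{theorem}\label{test}
The test has size at most $3e^{-\sqrt n}$ for all $n$ and $X$. Fix $\kappa<1$ and one of the following alternatives:
\begin{itemize}
\item[(a)] a model $(F,K,\ell)$ satisfying (A1)--(A3), for some $L$ and the same $X$, whose family is not allowed by the null hypothesis;
\item[(b)] a family and a precision allowed by the null hypothesis, with arbitrary means in $M$ such that $\|(I-H)g(\mu)\|^2\ge\delta n$, for a fixed $\delta>0$.
\end{itemize}
For all large $n$ the power is at least $1-3e^{-\sqrt n}$, uniformly over the admissible means and over all $X$ with $p\le\kappa n$.
\end{theorem}

Case (a) is a wrong response distribution under any link. Case (b) is a wrong link or an omitted covariate.

\begin{proof}
The size bound is (\ref{match}). If the power bound fails infinitely often, then (\ref{match}) provides null configurations $P_n$ and alternative configurations $Q_n$ that match the same data. They satisfy (\ref{same}).

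Write $G$ for the base law of the alternative. As the base law of $P_n$ take the null law with a fixed mean in $M$, and pass to a subsequence along which its precision converges. Then $P_n\to(F,K,\nu)$ and $Q_n\to(G,\tilde K,\tilde\nu)$ along a further subsequence, where $F$ is a null law and $b'(K)$ is a small closed neighbourhood of $M$. With $\ell=g\circ b'$, we have $\max_i|\ell(\theta_i^n)-g(\mu_i)|\to0$ under $P_n$, so (\ref{approx}) holds.

In case (a), Proposition \ref{key} applies in both directions. By Lemma \ref{rigid}, $G$ belongs to the family of $F$, a contradiction.

In case (b), the identity $\Lambda F=\tilde\Lambda G$ gives $|\log(dG/dF)(y)|\le C(1+|y|)$. For two different precisions this logarithm is an affine function plus a nonzero multiple of $y^2$, $\log y$ or $1/y$, according to the family. So the precisions agree, and after a change of base we may take $G=F$ and $\tilde K=K$.

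Fix a real $t$ and $\xi\in(0,1)$. Take $a$ and $c$ from Lemma \ref{pred} with $m=t\ell$. Take $f$ with $F_\theta f(h,\cdot)$ uniformly within $\xi$ of $\exp\{-\iota t(1-h)\ell(\theta)\}$. By (\ref{loo}), for every parameter vector in $K^n$,
\[
\Big|ET-\frac1n\sum_i\exp(-\iota te_i)\Big|\le3\xi.
\]
The average tends to one for $P_n$. Since $\xi$ is arbitrary, (\ref{all}) shows that it also tends to one for $e=(I-H)\ell(\vartheta)$, where $\vartheta$ is the parameter vector of $Q_n$. By L\'evy's continuity theorem, the empirical law of these $e_i$ converges to the point mass at zero. Their mean square is bounded, so $n^{-1}\sum|e_i|\to0$. Hence $n^{-1}\|e\|^2=n^{-1}\sum e_i\ell(\vartheta_i)\to0$, which contradicts (b).
\end{proof}

\subsection{Additive and multiplicative errors}

A normal or gamma model may also fail through errors that are identically distributed but have the wrong shape. Suppose that $Y_i-\theta_i$ are independent with a common law $F$, that $\theta_i\in K\subset[-L,L]$ with $K$ a compact interval and $L$ known, and that (A3) holds. No assumption is made on $F$. Positive multiplicative errors reduce to this case by taking logarithms.

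In this subsection $G_\vartheta$ denotes the translate of $G$ by $\vartheta$, and the cumulant functions in (\ref{Lam}) and (\ref{J}) are replaced by zero. Let ${\cal C}_n$ consist of all laws $G$ and all $\vartheta\in[-L,L]^n$. Let $\hat F$ be the base law of the resulting $\hat Q$.

\begin{theorem}\label{add}
In this model, for fixed $(F,K,\ell)$, $\kappa<1$ and $\delta>0$,
\[
\Pr\{\inf_\gamma d(\hat F,F_\gamma)>\delta\}\le3e^{-\sqrt n}
\]
for all large $n$, uniformly in $\beta$ and in $X$ with $p\le\kappa n$.
\end{theorem}

\begin{proof}
We follow Section 3.3, requiring convergence of expectations only for $u\in C_0(\R)$. Lemma \ref{comp}(ii) is unchanged. The form of the family was used in four other places. Let $\varphi_F$ and $\varphi_G$ be the characteristic functions.

\emph{Compactness.} Pass to a subsequence along which the empirical laws $\nu_n$ and $\tilde\nu_n$ of the parameters converge. Relation (\ref{same}) extends to all triples by Lemma \ref{conc}(iii). With $a=c=0$ it shows that $G^n*\tilde\nu_n$ converges vaguely to the probability law $F*\nu$. This sequence is therefore tight, and so is $G^n$. Along a subsequence $G^n\to G$ weakly, and then $G^n_\vartheta u\to G_\vartheta u$ uniformly on $[-L,L]$. The identity $\Lambda F=\tilde\Lambda G$ is replaced by $F*\nu=G*\tilde\nu$.

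\emph{Property (\ref{dense}).} If $F*\sigma=0$, then $\Lambda_\sigma(\iota t)=0$ for small real $t$, since $\varphi_F(t)\ne0$ there. The entire function $\Lambda_\sigma$ vanishes, so $\sigma=0$.

\emph{Step 1.} If $F*\sigma=G*\tilde\sigma$ and $F*\nu=G*\tilde\nu$, then $\varphi_F(t)$ times the value of (\ref{cross}) at $\iota t$ is zero. So (\ref{cross}) again vanishes identically.

\emph{Lemma \ref{rigid}.} Equality of zeros gives $\Lambda(z)=e^{\gamma z}\tilde\Lambda(z)$ with $\gamma$ real. Hence $\varphi_G(t)=e^{\iota\gamma t}\varphi_F(t)$ outside the isolated zeros of $\tilde\Lambda(\iota t)$. By continuity, $G=F_\gamma$.
\end{proof}

\subsection{Binomial models}

We call an estimator \emph{consistent} for a model, along given model matrices, if its distance $d$ from $\Gamma_n$ tends to zero in probability for every admissible sequence of vectors $\beta$. This is equivalent to convergence uniform in $\beta$.

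Let $F$ be nondegenerate with finite support, and let $K$ have positive length. For every $\kappa>0$ there are model matrices with $p\le\kappa n$ along which no estimator is consistent, even when $F$ and $\ell$ are known. Indeed, take a one-way layout with groups of fixed size $k\ge1/\kappa$. The linear map $\nu\mapsto\int F_\theta^{\otimes k}\nu(d\theta)$ has finite-dimensional range, so two different probability laws on $K$ have the same image. Drawing the group parameters independently from either law gives the same distribution of the data. However, the first marginal of $\Gamma_n$ has different limits in the two cases. Thus (A1) cannot be dropped.

\section{Necessity of the conditions}

The next result shows that $p/n$ cannot be allowed to approach one, however slowly.

\begin{theorem}\label{lower}
Let $p_n<n$ satisfy $\limsup p_n/n=1$. Let $F$ be continuous, with $K=[-2s,2s]$ interior to the domain of $b$ for some $s>0$, and put $G=(F_s+F_{-s})/2$. There are model matrices of rank $p_n$ and a continuous strictly increasing $\ell$ on $K$ such that no estimator is consistent both for $(F,K,\ell)$ and for the model with base law $G$, canonical link and $\beta=0$.
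\end{theorem}

If $F$ is uniform on $[-1,1]$ and $s=1/4$, both models satisfy (A1)--(A3) for every $L\ge2$. Theorems \ref{main} and \ref{lower} therefore give the equivalence stated in the Introduction.

\begin{proof}
Kashin (1977) proved that, for an absolute constant $c_0>0$, every $\R^n$ contains a subspace of dimension $\lfloor n/2\rfloor$ on which $\|x\|_1\ge c_0\sqrt n\|x\|_2$. Put $m_n=n-p_n$ and $r_n=c_0^{-1}(m_n/n)^{1/4}$. Restrict attention to a subsequence along which $m_n\le n/2$, $r_n<1$, and $r_n$ decreases strictly to zero. Let $N$ be an $m_n$-dimensional subspace of Kashin's subspace, and let the columns of $X$ span $N^\perp$.

Let $\omega$ be a continuous strictly increasing function on $[0,1]$ with $\omega(0)=0$, $\omega(1)=1$ and $\omega(r_n)=1/n$ along the subsequence. Define a strictly increasing continuous map $\ell^{-1}$ from $[-2,2]$ onto $K$ by
\[
\ell^{-1}(\pm1+v)=s\{\pm1+{\rm sign}(v)\,\omega(|v|)\},\qquad|v|\le1.
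\]

Let $\sigma$ be uniform on $\{-1,1\}^n$. Since $E\|(I-H)\sigma\|^2=m_n$, the event $\|(I-H)\sigma\|^2\le\sqrt{m_nn}$ has probability tending to one. On this event, duality gives
\[
\min_\beta\|\sigma-X\beta\|_\infty=\max\{x^T\sigma:x\in N,\ \|x\|_1\le1\}\le\frac{\|(I-H)\sigma\|}{c_0\sqrt n}\le r_n.
\]
Choose a minimizer $\beta(\sigma)$. Its natural parameters satisfy $|\theta_i-s\sigma_i|\le s/n$. The Kullback--Leibler divergence between $\bigotimes F_{\theta_i}$ and $\bigotimes F_{s\sigma_i}$ is thus $O(1/n)$, uniformly in $\sigma$. The average of the latter product over all $\sigma$ is $G^{\otimes n}$. Hence a mixture of laws from the first model is within $o(1)$ of the second model in total variation.

In the second model all true means equal $\bar\mu=\{b'(s)+b'(-s)\}/2$. Throughout the mixture, every true mean is within $o(1)$ of $b'(s)$ or $b'(-s)$. So $\int\min(1,|\mu-\bar\mu|)\,d\Gamma_n$ is zero in one case and bounded away from zero in the other. An estimator consistent for both models would distinguish the two cases with errors tending to zero, which is impossible.
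\end{proof}

Some restriction on the spread of the means is also needed, even for $p=1$. Take $V=1$, covariate $x_i=i^2$ and $\beta=1$. In one model let $Y_i\sim N(i^2,2)$. For the other, draw independent standard normal variables $D_i$ and condition on the event that $i^2+D_i$ is strictly increasing. This event has positive probability. On it, $Y_i\sim N(i^2+D_i,1)$ is a GLM with an increasing piecewise linear link. The mixture of these GLMs is bounded by a constant multiple of the law of the first model. An estimator of the residual distribution that converges to $N(0,2)$ in the first model thus does so under the mixture. It cannot then converge to $N(0,1)$ for every one of these links.

\section{Conclusion}

For continuous GLMs satisfying the bound (A2), the data determine the response family and the distribution of the true Pearson residuals whenever the residual degrees of freedom are a fixed positive fraction of $n$. This holds for every model matrix and every unknown continuous one-to-one link. No vanishing fraction suffices for the whole class.

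The results establish what can be estimated, and the estimator is not offered as a practical algorithm. The Hahn--Banach and compactness arguments give no explicit value of $n_0$. The link in Theorem \ref{lower} is not differentiable at two points, so smoother links may allow $p/n$ to approach one. We have not treated unbounded means with a tight empirical distribution, as produced by Gaussian covariates.

\section*{Appendix}

\emph{Proof of Lemma \ref{conc}.} Here $C$ denotes constants depending only on $B$. For real numbers $a_j$ and complex numbers $f_i$, $c_{ij}$, all bounded by $B$, put
\[
A_{ij}=1+\iota h_{ij}a_j+h_{ij}^2c_{ij},\quad z_i=\prod_{j\ne i}A_{ij},\quad z_{ij}=\prod_{k\ne i,j}A_{ik},\quad\Phi=\frac1n\sum_if_iz_i.
\]
The statistic $T$ is $\Phi$ evaluated at the observed entries. By independence, $ET$ is $\Phi$ evaluated at their expectations.

Because $a_j$ is real, $|A_{ij}|\le1+(B^2/2+B)h_{ij}^2$. Hence $|z_i|$ and $|z_{ij}|$ are at most $\exp(B^2/2+B)$, which proves (i). Also $|z_i-z_{ij}|\le C|h_{ij}|$.

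The function $\Phi$ is affine in the $j$th block of entries, $(f_j,a_j,(c_{ij})_{i\ne j})$. Changing this block changes $\Phi$ by
\[
\frac1n\Big\{z_j\Delta f_j+\sum_{i\ne j}f_iz_{ij}(\iota h_{ij}\Delta a_j+h_{ij}^2\Delta c_{ij})\Big\}.
\]
Let $v$ be the image under $H^\circ$ of the vector $(f_iz_i)$. Replace $z_{ij}$ by $z_i$ in the term containing $\Delta a_j$, and use $\sum_ih_{ij}^2\le1$. If all increments are at most $\xi$ in modulus, the change in $\Phi$ is at most
\begin{equation}\label{incr}
C\xi n^{-1}(1+|v_j|),\qquad\hbox{where }\sum_j|v_j|^2\le Cn.
\end{equation}
Summing over $j$ bounds by $C\xi$ the derivative of $\Phi$ along the segment between two arrays whose entries differ by at most $\xi$. This proves (iii).

For (ii) we use Theorem 6.7 of Boucheron, Lugosi and Massart (2013). Let $S$ be a real function of independent variables, and let $S_j$ be its infimum over the $j$th variable. The theorem states that $\sum_j(S-S_j)^2\le v_0$ implies $\Pr(S-ES>t)\le\exp\{-t^2/(2v_0)\}$. By (\ref{incr}) with $\xi=2B$, the hypothesis holds with $v_0=C/n$ for each of $\pm{\rm Re}\,T$ and $\pm{\rm Im}\,T$. A union bound gives (ii). \qed

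\medskip
\noindent\emph{Proof of Lemma \ref{comp}.} (i) Change the base of $Q_n=(G^n,\vartheta^n)$ so that $\min_i\vartheta_i^n=0$. Put $\tau_n=\max_i\vartheta_i^n\le L$, and let $b_n$ be the cumulant function of $G^n$. By Jensen's inequality, the mean of $G^n_{\tau_n}$ is at most $L\log L$ in modulus. A second use of that inequality gives
\[
e^{-b_n(\tau_n)}=\int e^{-\tau_ny}G^n_{\tau_n}(dy)\ge\exp(-L^2\log L).
\]
Therefore $\int e^{-y/L}dG^n$ and $\int e^{(\tau_n+1/L)y}dG^n$ are bounded by a constant depending only on $L$.

Pass to a subsequence along which $\tau_n\to\tau$, $G^n\to G$ weakly, and the empirical laws of the parameters converge. Put $\tilde K=[0,\tau+1/(2L)]$. By Fatou's lemma, $\tilde K$ is interior to the natural parameter space of $G$. For each $k$, the function $(1+|y|)^k\sup_{\vartheta\in\tilde K}e^{\vartheta y}$ is uniformly integrable under $G^n$ for large $n$. Hence
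\[
\int u(y)e^{\vartheta_ny}G^n(dy)\to\int u(y)e^{\vartheta y}G(dy)
\]
whenever $\vartheta_n\to\vartheta$ in $\tilde K$ and $u$ is continuous with polynomial growth. This gives the required uniform convergence.

(ii) Let $R=\max_{\theta\in K}|\theta|$. The functions $\Lambda_{P_n}$ converge pointwise to $\Lambda_\nu$ and satisfy $|\Lambda_{P_n}(z)|\le\Lambda_{P_n}(0)e^{R|z|}$. So they converge locally uniformly. By Jensen's formula, each of them, and also $\Lambda_\nu$, has at most $eR\rho$ zeros in $|z|\le\rho$. The tails of the sums $\sum e^{-|\zeta|}$ are thus uniformly small. By Hurwitz's theorem, the partial sums converge on every disc whose boundary contains no zero of $\Lambda_\nu$. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barber, R.F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2514--2544.
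\item Bickel, P.J. and Freedman, D.A. (1983). Bootstrapping regression models with many parameters. In \emph{A Festschrift for Erich L. Lehmann}, 28--48. Wadsworth.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chen, G. and Lockhart, R.A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. \emph{Ann. Statist.} 29, 748--762.
\item Cordeiro, G.M. (2004). On Pearson's residuals in generalized linear models. \emph{Statist. Probab. Lett.} 66, 213--219.
\item Cordeiro, G.M. and Simas, A.B. (2008). The distribution of Pearson residuals in generalized linear models. arXiv:0809.1856.
\item Cox, D.R. and Snell, E.J. (1968). A general definition of residuals. \emph{J. Roy. Statist. Soc. B} 30, 248--275.
\item El Karoui, N. and Purdom, E. (2016). Can we trust the bootstrap in high-dimension? arXiv:1608.00696.
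\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50, 303--323.
\item Huang, A. (2014). Joint estimation of the mean and error distribution in generalized linear models. \emph{J. Amer. Statist. Assoc.} 109, 186--196.
\item Jankov\'a, J., Shah, R.D., B\"uhlmann, P. and Samworth, R.J. (2020). Goodness-of-fit testing in high dimensional generalized linear models. \emph{J. Roy. Statist. Soc. B} 82, 773--795.
\item Kashin, B.S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 334--351.
\item Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 69--76.
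\item Loynes, R.M. (1969). On Cox and Snell's general definition of residuals. \emph{J. Roy. Statist. Soc. B} 31, 103--106.
\item Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \emph{Ann. Statist.} 24, 307--335.
\item Neyman, J. and Scott, E.L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\item Rathouz, P.J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. \emph{Biostatistics} 10, 205--218.
\item Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.
\end{list}}

\end{document}
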